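# Optimal Deterministic Approximation for Non-monotone Submodular Multiple Knapsack and All Shifted Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The submodular multiple knapsack problem (SMKP) asks for a packing of elements into any number of bins that maximizes a submodular profit. Sun, Zhang and Zhang gave a deterministic $(1-e^{-1}-\epsilon)$-approximation for monotone profits and asked for a deterministic algorithm for non-monotone ones. We give one with ratio $\chi-\epsilon$, where $\chi\in[0.464,0.471]$ is the optimal value-oracle threshold recently identified by Chen et al.

The result follows from a theorem that does not mention bins. Given only the profit function and the order of the elements by size, we list polynomially many sets. For *every* set $Z$, some listed set fits wherever $Z$ fits and has profit at least $(\chi-\epsilon)f(Z)$. The optimal ratio is therefore attainable under every constraint that allows an element to be dropped or replaced by a smaller one, given a membership test or a PTAS for linear profits.

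## 1 Introduction

An instance of the *submodular multiple knapsack problem* (SMKP) has a set $N$ of $n$ elements with costs, any number of bins with budgets, and a submodular profit $f:2^N\to\mathbb R_+$ given by a value oracle. A set is feasible if it can be distributed among the bins within their budgets. We seek a feasible set of largest profit.

For monotone $f$, the best possible ratio $1-e^{-1}$ was reached up to $\epsilon$ by a randomized algorithm of Fairstein et al. [FKNRS20] and by a deterministic algorithm of Sun, Zhang and Zhang [SZZ20]. For non-monotone $f$, Fairstein, Kulik and Shachnai [FKS21] gave a randomized $(0.385-\epsilon)$-approximation. Finding a deterministic algorithm was left open in [SZZ20].

The right target for non-monotone profits became known only recently. Chen et al. [CGLSZ26] defined a constant $\chi$ and showed that it is the approximation threshold in the value oracle model, both under a matroid and under any fixed number of knapsack constraints. It satisfies $2\sqrt3-3\le\chi<0.4705$ [AD26, AL26]. We reach this threshold with arbitrarily many bins.

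**Theorem 1.** *For every $\epsilon>0$, non-monotone SMKP has a deterministic polynomial-time $(\chi-\epsilon)$-approximation algorithm.*

The submodular part of our proof uses only that a smaller element is never harder to pack. Number the elements $1,\dots,n$ by nondecreasing size. Write $S\preceq Z$ if there is an injection $\pi:S\to Z$ with $u\le\pi(u)$ for all $u\in S$. A nonempty family $\mathcal I$ is *shifted* if $Z\in\mathcal I$ and $S\preceq Z$ imply $S\in\mathcal I$. Our main theorem handles all shifted families at once, without being told the constraint.

**Theorem 2.** *For every $\epsilon>0$, a deterministic polynomial-time algorithm, given a submodular $f:2^N\to\mathbb R_+$, outputs a list $\mathcal L$ of sets with the following property. For every $Z\subseteq N$, some $S\in\mathcal L$ satisfies*
$$S\preceq Z\qquad\text{and}\qquad f(S)\ge(\chi-\epsilon)f(Z).$$
*For monotone $f$, the constant $\chi$ can be replaced by $1-e^{-1}$.*

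**Corollary 1.** *Let $\mathcal I$ be shifted. A membership oracle for $\mathcal I$ yields a $(\chi-\epsilon)$-approximation for maximizing $f$ over $\mathcal I$. A $\rho$-approximation for nonnegative linear profits over $\mathcal I$ yields a $\rho(\chi-\epsilon)$-approximation. Both reductions are deterministic and take polynomial time.*

Theorem 1 follows from the PTAS for multiple knapsack [CK05]. The ratio $\chi-\epsilon$ also follows for packing hypercubes into a hypercube of fixed dimension, using the PTAS of [JKLS22]. It follows as well for norm-budgeted knapsack and for norm-budgeted assignment on related machines, using the PTASs of [AIS26].

### 1.1 Technique Overview

The sets $S\preceq Z$ form a matroid, but we do not know which one. Guessing it approximately means guessing $\Theta(\log n)$ elements of $Z$, which takes quasi-polynomial time. We instead design an algorithm that needs only $O(\log n)$ bits of advice about $Z$, and we try all advice strings.

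One greedy run in the unknown matroid can be simulated with $O(\log n)$ bits. We can therefore afford a constant number of runs, which suffices for monotone profits. The optimal non-monotone algorithm of [CGLSZ26] consults the constraint polynomially often, so we cannot simulate it.

For non-monotone profits, we maintain a *kernel* $K$ that is only a constant factor larger than $Z$. Inside $K$, the constraint has a short approximate description, and we run gradient ascent for a constant number of rounds. Outside $K$, we make no attempt to find $Z$. We build a thinly spread vector whose marginal value is at least that of the missing part of $Z$.

The main step, Lemma 5, shows that this one-sided comparison suffices. It converts our iterates into one of the functions over which $\chi$ is defined as an infimum. Elements of $Z$ that we touch outside $K$ are given up for the current stage and join the next kernel. In one of $1/\epsilon$ stages, this loss is negligible.

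### 1.2 Related Work

For linear profits, lists with ratio $1-\epsilon$ are implicit in Chekuri and Khanna [CK05], whose way of encoding guesses we reuse. Alemán Espinosa, Ibrahimpur and Swamy [AIS26] used the order $\preceq$ for norm budgets. By guessing marginal rewards, they also obtained constant ratios for monotone submodular profits. The framework of [FKS21] rounds a fractional solution over a polytope specific to bins. It benefits from better continuous algorithms, but it is randomized.

We rely on [CGLSZ26] for the definition of $\chi$ and its optimality. That paper also links balanced tests to gradient ascent by duality, treats large and small coordinates separately, and estimates gradients from chains. Its sample space adapts a Gaussian comparison that it credits to Adamczyk, Ueltzen and Vondrák. We use these ideas and prove the versions we need.

Our greedy algorithm combines decreasing thresholds [BV14] with splitting into disjoint sets [BFG19, BF25]. The rounding follows [BF25], and the geometrically growing groups follow [FKNRS20, SZZ20]. The potential in Lemma 6 is of the kind used in [FW14]. Lemma 8 modifies the coordinatewise step sizes of [DHS11].

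### 1.3 Organization

Section 2 collects the tools, including the greedy algorithm. Section 3 treats monotone profits, and Section 4 treats general profits. Section 5 lists open problems. The appendix proves the sampling and rounding lemmas.

## 2 Preliminaries

We assume that $1/\epsilon\ge8$ is an integer. A *constant* may depend on $\epsilon$, but $O(\epsilon)$ hides only an absolute factor. Write $f(A\mid S)=f(A\cup S)-f(S)$. For a vector $y$, let $y(A)=\sum_{u\in A}y_u$ and $y[j]=\sum_{u\ge j}y_u$, and let $S[j]=\mathbf 1_S[j]$. Then $S\preceq Z$ if and only if $S[j]\le Z[j]$ for all $j$. These sets form a laminar matroid.

The multilinear extension $F(y)$ is the expected value of $f$ when each $u$ is taken independently with probability $y_u$. A smooth function is *DR* if all its second partial derivatives are nonpositive. A *chain vector* $d$ of a submodular function $g$ on $V$ lists the successive marginal values along an ordering of $V$. It satisfies $d(A)\le g(A\mid\emptyset)$, with equality for $A=V$.

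**Fact 1.** *Let $f\ge0$ be submodular.*

*(a) $F$ is DR, and hence concave along nonnegative directions. Moreover, $F(cy)\ge cF(y)$ for $c\in[0,1]$, and $F(y+y')\le F(y)+F(y')$.*

*(b) If $y_u\in[\gamma,1-\gamma]$ for all $u\in K$, then $\sum_{u\in K}|\partial_uF(y)|\le2F(y)/\gamma$.*

*(c) A random set $R$ with marginals $p$ satisfies $\mathbb Ef(R)\ge\hat f(p):=\int_0^1f(\{u:p_u>t\})\,dt$, with equality if its values form a chain. In particular,*
$$\mathbb Ef(R)\ge(1-2\|p-\mathbf 1_A\|_\infty)f(A)\quad\text{for every }A.$$
*The function $\hat f$ is $(2\max f)$-Lipschitz in the maximum norm.*

*(d) If $T_1,\dots,T_r$ partition $T$, each $f(T_i)\le\Lambda$, and $p\in[0,1]$, then*
$$F(p\mathbf 1_T)\ge f(\emptyset)+p\sum_if(T_i\mid\emptyset)-(rp)^2\Lambda.$$

*(e) If $y[j]\le Z[j]$ for all $j$, then $F(y)\le\max_{S\preceq Z}f(S)$.*

These facts are standard. For (b), use concavity and nonnegativity after lowering the coordinates with positive derivative by $\gamma$, or raising the others by $\gamma$. Part (c) describes the Lovász extension [Lov83], whose gradients are chain vectors. For (d), using one coin for each whole $T_i$ can only lower the expectation; then keep the outcomes with at most one $T_i$. Part (e) is pipage rounding [Von13].

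*Proof of Corollary 1 from Theorem 2.* With a membership oracle, return the best feasible listed set. Otherwise, for each $S\in\mathcal L$, take a chain vector $d$ of $f$ on $S$. Run the linear algorithm with profits $\max\{d_u,0\}$ on $S$ and zero elsewhere, and discard elements of zero profit. The result $S'$ is feasible. If $S$ is feasible, then $f(S')\ge f(\emptyset)+d(S')\ge f(\emptyset)+\rho\,d(S)\ge\rho f(S)$. ∎

**Advice.** From now on, fix the target $Z$. We describe an algorithm that reads $O(\log n)$ bits chosen with knowledge of $Z$. Running it on all strings, with a polynomial time limit, gives the list. We also list $\emptyset$, so we may assume $f(Z)>0$.

Since $\preceq$ is transitive, we may assume that $Z$ maximizes $f$ among the sets $S\preceq Z$. The best subset of $Z$ with at most one element has value in $[f(Z)/n,f(Z)]$. The advice names it and a power of two, which lets us scale $f$ so that $1/2\le f(Z)\le1$. Additive errors of $O(\epsilon)$ are then harmless.

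For an integer $\kappa\ge1$, call a vector or set $y$ *$\kappa$-small* if $y[j]\le\kappa Z[j]$ for all $j$. By Fact 1(a,e),
$$F(y)\le\kappa\quad\text{for every }\kappa\text{-small }y\in[0,1]^N.\tag{1}$$

### 2.1 The Constant $\chi$

Let $q\in(\mathbb Q\cap(0,1))^k$. For $a,b\in[0,1]^k$, put
$$\bar w_i=q_ia_i+(1-q_i)b_i,\qquad \Sigma=\sum_i\bar w_i,\qquad \Delta_i=(1-q_i)\partial_{a_i}-q_i\partial_{b_i}.$$
A function $J(a,b)$ is *balanced* if every $\Delta_iJ$ vanishes on the *diagonal* $a=b$. Equation (1.1) of [CGLSZ26] defines
$$\chi=\inf_{k,q,J}\ \frac{\max_{0\le w\le q}J(w,w)}{J(\mathbf 1,\mathbf 0)}.$$
Here $J$ ranges over balanced rational polynomials that are positive and have negative Hessian entries throughout $[0,1]^{2k}$.

We have $\Delta_i\bar w_j=0$, while $\Delta_i(a_j-b_j)$ is $1$ for $i=j$ and $0$ otherwise. So every function of $\bar w$ is balanced. Any smooth $J$ becomes balanced after subtracting the *correction*
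$$\sum_i(a_i-b_i)\,(\Delta_iJ)(\bar w,\bar w).\tag{2}$$

**Lemma 1.** *Every smooth, nonnegative, balanced DR function $J$ satisfies $\max_{w\le q}J(w,w)\ge\chi J(\mathbf 1,\mathbf 0)$.*

*Proof.* Approximate $J$ within $\theta$ in the $C^3$ norm by a rational polynomial. Subtract the correction of this polynomial, whose $C^2$ norm is $O(\theta)$. Adding $\theta'(1+k^2-\Sigma^2)$, for a suitable rational $\theta'=O(\theta)$, gives a function allowed in the infimum. Let $\theta\to0$. ∎

### 2.2 Sampling and Rounding

Call $y$ *regular* if, for known constants $\gamma'>0$ and $\kappa'$, its coordinates lie in $\{0,1\}\cup[\gamma',1-\gamma']$ and its support is $\kappa'$-small. The next two lemmas are proved in the appendix.

**Lemma 2.** *For every constant $\eta>0$, one can construct in polynomial time a random vector $\Theta\in(0,1]^N$ with polynomially many outcomes such that, for every regular $y$, the set $R_y=\{u:\Theta_u\le y_u\}$ satisfies:*

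*(a) $|\mathbb Ef(R_y)-F(y)|\le\eta$, and $|\Pr[u\in R_y]-y_u|\le\eta$ for all $u$;*

*(b) $\operatorname{Cov}(\mathbf 1[u\in R_y],h(R_y))\le\eta/n$ for all $u$ and every nonincreasing set function $h$ with values in $[-1,1]$.*

**Lemma 3.** *Given a regular $y$, one can compute in polynomial time a set $S$ with $f(S)\ge F(y)-\epsilon$ and $S[j]\le\lceil(1+\epsilon)y[j]\rceil$ for all $j$.*

### 2.3 The Greedy Algorithm

Let $C\subseteq N$ be unknown. Let $g\ge0$ be submodular on $V\subseteq N$, with $g(S)\le\Lambda$ whenever $S\subseteq V$ and $S\preceq C$. For a constant integer $r\ge2$, set
$$\theta_j=\Lambda(1-1/r)^j,\qquad h=\lceil r\ln(rn)\rceil,\qquad \mu=\Lambda/(rh).$$

**Algorithm 1: Greedy**

1. Start with empty buckets $A_1,\dots,A_r$ and $T=\emptyset$.
2. For $j=1,\dots,h$, read an integer $z_j\ge0$ from the advice and set $t=0$. Scan the elements $u\in V$ that are in no bucket, in increasing order:
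   - Let $p=\max_ig(u\mid A_i)$. If $p<\theta_j$, skip $u$.
   - Otherwise, if $t+p>(z_j+1)\mu$, end phase $j$.
   - Otherwise, put $u$ in a maximizing bucket with weight $\mathrm{wt}(u)=p$. If $t<z_j\mu$, also add $u$ to $T$. Then increase $t$ by $p$.
3. Return $T$ and its parts $T_i=T\cap A_i$.

**Lemma 4.** *With suitable advice of $O(\log n)$ bits, Algorithm 1 returns $T\preceq C$ such that*
$$\sum_ig(T_i\mid\emptyset)\ge g(X\mid\emptyset)-8\Lambda/r\qquad\text{for all }X\subseteq V\text{ with }X\preceq C.$$

*Proof.* At the start of phase $j$, imagine a scan that never ends early. Let it put $u_1<u_2<\cdots$ into buckets. Let $l$ be largest with $T':=T\cup\{u_1,\dots,u_l\}\preceq C$, and choose $z_j=\lfloor\mathrm{wt}(\{u_1,\dots,u_l\})/\mu\rfloor$.

The actual phase puts all of $u_1,\dots,u_l$ into buckets. It adds to $T$ a prefix of them with weight at least $z_j\mu$. Hence $T\preceq C$ throughout, and the final union $A$ of the buckets satisfies $\mathrm{wt}(A\setminus T)\le h\mu=\Lambda/r$. By submodularity,
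$$\mu\sum_jz_j\le\mathrm{wt}(T)\le\sum_ig(T_i\mid\emptyset)\le r\Lambda.$$
So the $z_j$ can be written in unary with $O(\log n)$ bits in total.

For $u\in X$, let $m(u)=\max\{0,\max_ig(u\mid A_i)\}\le\Lambda$, using the final buckets. Consider $u\in X\setminus(A\setminus T)$ with $m(u)\ge\theta_j$, and suppose that $u$ is not in the set $T'$ of phase $j$. Then $u_{l+1}$ exists and $u\ge u_{l+1}$, since otherwise the imagined scan would have taken $u$ earlier. As $T'+u_{l+1}\not\preceq C$, also $T'+u\not\preceq C$.

Thus $T'$ spans every $u\in X\setminus(A\setminus T)$ with $m(u)\ge\theta_j$, and there are at most $|T'|$ such elements. Every element of $T'$ lies in $A$ and has weight at least $\theta_j$. Now sum over the thresholds, using $\theta_h\le\Lambda/(rn)$ and $m(u)\le\mathrm{wt}(u)$ on $A\setminus T$. This gives
$$\sum_{u\in X}m(u)\le\frac r{r-1}\mathrm{wt}(A)+\frac{2\Lambda}r.$$
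By Fact 1(c) and submodularity,
$$(1-2/r)g(X)\le\frac1r\sum_ig(X\cup A_i)\le g(\emptyset)+\frac{\mathrm{wt}(A)}r+\sum_{u\in X}m(u).$$
Therefore $g(X\mid\emptyset)\le(1+3/r)\mathrm{wt}(A)+4\Lambda/r$. Together with $g(X\mid\emptyset)\le\Lambda$, this gives $g(X\mid\emptyset)\le\mathrm{wt}(A)+7\Lambda/r\le\mathrm{wt}(T)+8\Lambda/r$. ∎

## 3 The Monotone Case

Let $r=1/\epsilon$ and $\delta=\epsilon^3$. Start with $y=\mathbf 0$ and repeat the following step $1/\delta$ times. Run Greedy with $C=Z$, $V=N$, $\Lambda=3$ and $g(X)=\mathbb Ef(R_y\cup X)$. Then raise $y_u$ by $\delta(1-y_u)$ for each $u\in T$.

The vector $y$ stays regular and $1$-small. By Lemma 2, we can ensure that $g(X)$ is within $\epsilon^2$ of $F(y\vee\mathbf 1_X)\le2$ for all $X\preceq Z$. Apply Lemma 4 with $X=Z$, and apply Fact 1(d) to $X\mapsto F(y\vee\mathbf 1_X)$. By monotonicity, each step increases $F(y)$ by at least $\delta(f(Z)-F(y)-O(\epsilon))$.

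The final value is thus at least $(1-e^{-1})f(Z)-O(\epsilon)$. Rounding $y/(1+\epsilon)$ by Lemma 3 proves the monotone part of Theorem 2.

## 4 The General Case

The algorithm works in stages. A stage receives a $\kappa$-small kernel $K$, where $\kappa$ is a constant. Put $C=Z\setminus K$, $x^*=\mathbf 1_{Z\cap K}$, and
$$k=\frac\kappa\epsilon,\quad \gamma=\frac1{k+1},\quad q_i=i\gamma,\quad M=\frac6{\gamma^2},\quad \tau_0=\frac{Mk+4}\epsilon,\quad \Lambda=\kappa+2\tau_0+3.$$
Note that $\gamma\kappa\le\epsilon$.

### 4.1 Reshape the Instance

List $K$ in decreasing order and cut it into consecutive groups. The group starting at position $p$ has $\lfloor\gamma p\rfloor+1$ elements, except that the last group may be shorter. There are $O(\log n)$ groups. For each group $G$, the advice gives the least multiple $c_G$ of $\gamma$ with $|Z\cap G|\le c_G|G|$. Define
$$\mathcal K=\{x\in[0,1]^K:\ x(G)\le c_G|G|\text{ for all }G\}.$$
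Then $x^*\in\mathcal K$. The groups meeting the first $p$ positions cover at most $(1+\gamma)p$ positions. Hence
$$x[j]\le(Z\cap K)[j]+3\gamma K[j]\qquad\text{for all }x\in\mathcal K\text{ and all }j.\tag{3}$$

A *state* is a triple $(x,v,U)$ with $x\in\mathcal K$ and $U\subseteq K$. The vector $v\ge0$ vanishes on $K$, has entries at most $1/(2\Lambda)$, and satisfies $v[j]\le C[j]$ for all $j$. The set $U$ is used only in the analysis.

Give each $u\in K$ the *class* $i(u)=\max\{1,\lceil kx_u\rceil\}$. Then $0\le q_{i(u)}-(1-\gamma)x_u\le\gamma$. Put
$$\alpha_u=\begin{cases}q_{i(u)}+(1-\gamma)(x^*_u-x_u),&u\notin U,\\ q_{i(u)},&u\in U.\end{cases}$$
Thus $\alpha_u\in[0,1]$, and $|\alpha_u-x_u^*|\le\gamma$ for $u\notin U$.

Let $\omega_0,\dots,\omega_k$ be independent, with density proportional to $(\omega-\gamma)^4(2\gamma-\omega)^4$ on $[\gamma,2\gamma]$. For $a,b\in[0,1]^k$ and $\tau\in[0,2\tau_0]$, define the random vector $Y=Y(a,b,\tau)$ by
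$$Y_u=\begin{cases}(1-3\gamma)\big(\alpha_ua_{i(u)}+(1-\alpha_u)b_{i(u)}\big)+\omega_{i(u)},&u\in K,\\ (\tau+\omega_0)v_u,&u\notin K.\end{cases}$$
On the diagonal $a=b$, this vector does not depend on $\alpha$, so the algorithm can form it.

For a set $X\subseteq C$ disjoint from the support of $v$, define
$$P=\mathbb EF(Y),\qquad Q=\mathbb EF(Y+\mathbf 1_X),\qquad D=Q-P.$$
Both $P$ and $Q$ are DR polynomials in $(a,b,\tau)$, with values in $[0,\Lambda-1]$ by (1). By submodularity, $D$ is nonincreasing and $D\le f(X)\le1$. The *defects* of the state are
$$\beta_0(w,\tau)=(D-\partial_\tau P)(w,w,\tau),\qquad \beta_i(w,\tau)=(\Delta_iP)(w,w,\tau)\quad(1\le i\le k).$$
By the chain rule, for $i\ge1$,
$$\beta_i(w,\tau)=(1-3\gamma)(1-\gamma)\sum_{u\in K\setminus U,\ i(u)=i}(x_u^*-x_u)\,\mathbb E\,\partial_uF(Y(w,w,\tau)).\tag{4}$$

Before averaging over $\omega$, each defect is at most $2\Lambda/\gamma$ in absolute value. For $i\ge1$, this is Fact 1(b). For $i=0$, concavity and nonnegativity along $v$ give $|\langle\nabla F(Y),v\rangle|\le\Lambda/\gamma$.

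Integration by parts moves derivatives in $(w,\tau)$ onto the density of $\omega$. Hence the defects and their derivatives up to order three are bounded by a constant $H=H(\kappa,\epsilon)$.

For a finitely supported distribution over states and a common set $X$, we define $P,Q,D$ and the defects by averaging. The same bounds hold.

### 4.2 Small Defects Give the Ratio $\chi$

**Lemma 5.** *There is a constant $\eta=\eta(\kappa,\epsilon)\in(0,1)$ with the following property. Let $\Gamma$ be a finite $\eta$-net of $[0,1]^k\times[0,2\tau_0]$. Suppose that a distribution over states satisfies $D\ge-\epsilon$ everywhere, and that $\beta_0\le\eta$ and $|\beta_1|,\dots,|\beta_k|\le\eta$ on $\Gamma$. Then*
$$\max_{w\le q,\ \tau\le1}P(w,w,\tau)\ \ge\ \chi\,Q(\mathbf 1,\mathbf 0,0)-6\epsilon.$$

*Proof.* We build a balanced function with one more pair of variables and apply Lemma 1. Write $z=(a,b)$.

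**Step 1: remove the defects.** We have $\|\beta_i\|_\infty=O(\eta)$ for $i\ge1$, and the third derivatives are bounded by $H$. By interpolation, $\|\beta_i\|_{C^2}=O(\eta^{1/3})$. The implied constants depend only on $\kappa$ and $\epsilon$. For small $\eta$, we also have $\beta_0\le\epsilon$ everywhere. Put
$$P_1=P-\sum_{i=1}^k(a_i-b_i)\beta_i(\bar w,\tau)+\epsilon(2-e^{-\Sigma-\tau})+3\epsilon\tau,\qquad D_1=D+\epsilon.$$

Every Hessian entry of the exponential term is at most $-\epsilon\gamma^2e^{-k-2\tau_0}$. So we can fix $\eta$ such that $P_1$ and $P_1+D_1$ are DR and $P_1\ge P$. By (2), $P_1$ is balanced in $z$ for each $\tau$. Also $0\le D_1\le2$, and
$$\partial_\tau P_1\ge D_1+\epsilon\quad\text{on the diagonal.}\tag{5}$$

For each $\tau$, the derivative $\partial_\tau P_1$ is smallest at $z=(\mathbf 1,\mathbf 1)$, which is a diagonal point. Hence $\partial_\tau P_1\ge\epsilon$ everywhere. The average slope of $P_1+D_1$ over $[\tau_0,2\tau_0]$ is therefore at least $\epsilon-2/\tau_0\ge\epsilon/2$. By concavity,
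$$\partial_\tau(P_1+D_1)\ge\epsilon/2\qquad\text{for }\tau\le\tau_0.\tag{6}$$

**Step 2: hide $X$.** We add a variable $s\in[0,1]$ that acts like $\tau$ when it is tiny and like the set $X$ afterwards. Inequality (5) may fail off the diagonal, so we need an extra term to keep concavity in $s$.

Choose a smooth $\phi$ with $0\le\phi'\le1$, with $\phi(t)=0$ for $t\le-\epsilon/2$, and with $\phi(t)\ge t+\epsilon/4$ for all $t$. Let
$$E=\phi(D_1-\partial_\tau P_1),\qquad m=\partial_\tau P_1+E.$$
Then $E\ge0$, and $E$ vanishes near the diagonal by (5). Moreover, $m\ge D_1+\epsilon/4$ and
$$\nabla m=(1-\phi')\nabla\partial_\tau P_1+\phi'\nabla D_1\le0.$$

Let $\theta>0$ be small. It is used only in the analysis, and the terms $O(\theta)$ below may depend on $P$ and $Q$. Choose a smooth, concave, nondecreasing $\sigma:[0,1]\to[0,2\theta]$ with $\sigma(s)=s$ on $[0,\theta]$. For $\tau\le\tau_0+1$, define
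$$J_0(z,s,\tau)=P_1(z,\tau+\sigma(s))+(s-\sigma(s))D_1(z,\tau)+\sigma(s)E(z,\tau).$$
This function is nonnegative. Its value and its first two derivatives in $(z,\tau)$ are within $O(\theta)$ of those of $P_1+sD_1$, which is DR in $(z,\tau)$. Furthermore,
$$\begin{aligned}
\partial_sJ_0&=\sigma'\,[\partial_\tau P_1(z,\tau+\sigma)+E]+(1-\sigma')D_1\ge0,\\
\nabla_{z,\tau}\partial_sJ_0&=\sigma'\,[\nabla m+O(\theta)]+(1-\sigma')\nabla D_1\le O(\theta),\\
\partial_s^2J_0&=\sigma''\,[m-D_1+O(\theta)]+(\sigma')^2\,\partial_\tau^2P_1(z,\tau+\sigma)\le0.
\end{aligned}$$
So all Hessian entries of $J_0$ are at most $O(\theta)$.

**Step 3: flatten the function for large $\tau$.** The function $L(z)=P_1(z,\tau_0)-M\Sigma$ is balanced and DR. By the choice of $\tau_0$,
$$L(z)\ge P_1(z,0)+4.\tag{7}$$
If $\tau+\sigma(s)\ge\tau_0$, then $J_0\ge L$.

If $\tau+\sigma(s)\le\tau_0$, we claim that $\nabla(J_0-L)\ge0$. The $s$-derivative was computed above. The $\tau$-derivative is at least $\epsilon/2-O(\theta)$ by (6).

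For the remaining derivatives, note that raising $a_i$ and $b_i$ together amounts to shifting $\omega_i$. The density of $\omega_i$ has total variation at most $5/\gamma$. Before averaging, the marginal value of $X$ is at most $1$, and its mean is $D\ge-\epsilon$. In our application it is also at least $-\epsilon$ pointwise, and **we understand the hypothesis $D\ge-\epsilon$ in this pointwise sense**: $F(Y+\mathbf 1_X)-F(Y)\ge-\epsilon$ for every outcome $Y$. Integration by parts then gives $(\partial_{a_i}+\partial_{b_i})D\ge-5/\gamma$. Both summands are nonpositive, so each is at least $-5/\gamma$.

Since $P_1$ is DR and each partial derivative of $\Sigma$ is at least $\gamma$, every $z$-derivative of $J_0-L$ is at least $M\gamma-5/\gamma-O(\theta)>0$. This proves the claim.

Choose a smooth, concave, nondecreasing $\psi$ with $\psi(t)=t$ for $t\le-1$ and with $\psi$ constant for $t\ge0$. Put $J_1=L+\psi(J_0-L)$. For $\tau\ge\tau_0$ it equals $L+\psi(0)$, and this formula extends it smoothly to all $\tau\ge0$. Its Hessian is
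$$(1-\psi')\nabla^2L+\psi'\nabla^2J_0+\psi''\,\nabla(J_0-L)\nabla(J_0-L)^{\mathsf T}.$$
By the claim, the entries are at most $O(\theta)$, and they are nonpositive for $\tau\ge\tau_0$. Hence, for small $\theta$, the function
$$J=J_1+\epsilon(1-e^{-\Sigma-s-\tau})$$
is DR. Where $J_0$ is defined, $\min\{J_0,L-1\}\le J_1\le J_0$. With (7), this gives $J\ge0$ and
$$J\big((\mathbf 1,\mathbf 0),1,0\big)\ge Q(\mathbf 1,\mathbf 0,0)-O(\theta).$$

**Step 4: check balance.** Take an integer $R\ge2\tau_0/\theta$. Substitute $s=a_0$ and $\tau=Rb_0$, and let $q_0=1/(R+1)$. Then $\Delta_0=(1-q_0)(\partial_s-\partial_\tau)$. Both $L$ and the last term of $J$ are balanced in all $k+1$ pairs.

Consider a diagonal point, so that $a=b$ and $\tau=Rs$. If $\tau>\tau_0$, then $J_1=L+\psi(0)$ near this point. Otherwise $s\le\theta/2$, and $J_0=P_1(z,s+\tau)$ near this point. In both cases, every $\Delta_iJ$ vanishes there.

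At a diagonal point with $w\le q$ and $w_0\le q_0$, we have $s+\tau\le1$ and
$$J\le P_1(w,w,s+\tau)+\epsilon\le P(w,w,s+\tau)+6\epsilon.$$
Apply Lemma 1 and let $\theta\to0$. ∎

### 4.3 Reduce the Defects

Fix $\eta$ and a rational net $\Gamma$ as in Lemma 5. Every $v$ constructed below has $O(1)$-small support, and its nonzero entries are bounded below by a constant. All points at which we need $F$ are therefore regular.

By Fact 1(b), an expectation of $F$ over $\omega$ can be replaced by a weighted average over a grid of constant size. By Lemma 2, each $F(y)$ can then be replaced by $\mathbb Ef(R_y)$. We call the result an *estimate*. It can be computed to any constant accuracy.

The first lemma controls $\beta_0$.

**Lemma 6.** *Given $x\in\mathcal K$ and a distribution on $\Gamma$, one can compute with $O(\log n)$ advice bits a vector $v$, as in the definition of a state, and an $O(1)$-small set $W$ containing its support. For every $X\subseteq C\setminus W$, the mean of $\beta_0$ under the distribution is at most $\eta/4$.*

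*Proof.* Draw $(w,\tau)$ from the distribution. Let $y$ be the part of $Y(w,w,\tau)$ on $K$, and let $t=\tau+\omega_0\in[\gamma,\Lambda]$. Define
$$\Psi(v)=\mathbb E\big[F(y+tv)/t\big]\in[0,\Lambda/\gamma].$$

Start with $v^0=\mathbf 0$. In step $j$, put $v=(1-\delta)v^j$ and $p=y+tv$. Run Greedy on the elements outside $K$ that no earlier step returned, with $g(X)$ an estimate of $\mathbb EF(p+\mathbf 1_X)$. Then set $v^{j+1}=v+\delta\mathbf 1_T$.

Each $v^j$ is a convex combination of indicator vectors of sets $S\preceq C$. Its entries are at most $\delta$, because the returned sets are disjoint. Let $W$ be the union of all returned sets.

Let the estimates have accuracy $\xi$, and let $X\subseteq C\setminus W$. Fact 1(d) and Lemma 4 give
$$\frac{\Psi(v^{j+1})-\Psi(v)}\delta\ge\mathbb E[F(p+\mathbf 1_X)-F(p)]-\frac{8\Lambda}r-(2r+2)\xi-r^2\Lambda^2\delta.$$
Concavity gives
$$\frac{\Psi(v^j)-\Psi(v)}\delta\le\frac{\mathbb E\langle\nabla F(p),v\rangle}{1-\delta}\le\mathbb E\langle\nabla F(p),v\rangle+\frac{2\delta\Lambda}\gamma.$$
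Choose $r$ large, and then $\delta\le1/(2\Lambda)$ and $\xi$ small, so that the error terms total at most $\eta/8$. Subtracting yields
$$\Psi(v^{j+1})-\Psi(v^j)\ge\delta(\mathbb E\beta_0-\eta/8),$$
where $\beta_0$ is the defect for $v$. Among $\lceil8\Lambda/(\gamma\delta\eta)\rceil$ steps, one increases $\Psi$ by at most $\delta\eta/8$. The advice names that step, and we return its $v$. ∎

The other defects are linear in $x^*-x$ by (4). To control them, we need gradients.

**Lemma 7.** *Given $x$, $v$ and $(w,\tau)\in\Gamma$, the vector $(\mathbb E\,\partial_uF(Y(w,w,\tau)))_{u\in K}$ can be computed within $\eta/4$ in the $\ell_1$ norm.*

*Proof.* Let $\Phi(\zeta)=\mathbb EF(Y(w,w,\tau)+\zeta)$ for $\zeta\in[0,\gamma/2]^K$. Its Hessian entries are nonpositive, and their sum is the second derivative along $\mathbf 1_K$. Integration by parts bounds this sum in absolute value by a constant $H'$.

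Let $h\le\gamma/2$, and let $g(A)$ estimate $\Phi(h\mathbf 1_A)$ within $h^2$. The function $g$ is submodular, since $R_{y+h\mathbf 1_A}=R_y\cup(A\cap R_{y+h\mathbf 1_K})$. Take a chain vector $d$ of $g$, and put $e=d-h\nabla\Phi(\mathbf 0)$.

By Taylor's theorem, $e(A)\le(H'+2)h^2$ for all $A\subseteq K$, and $e(K)\ge-(H'+2)h^2$. Thus $\|e\|_1\le3(H'+2)h^2$. Return $d/h$ for a small constant $h$. ∎

The gradients may concentrate on different elements in different rounds. Ordinary regret bounds are then useless over a constant horizon. The next lemma allows a few exceptional rounds for each element, which is the purpose of the set $U$ in a state.

**Lemma 8.** *For every integer $\ell\ge2$, there is a deterministic polynomial-time rule that chooses $x_t\in\mathcal K$ and then observes $g_t\in\mathbb R^K$, for $t=1,\dots,\ell^4$, with the following guarantee. There are sets $U_t\subseteq K$, with each element in at most a $(2\log_2\ell+2)/\ell$ fraction of them, such that*
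$$\sum_t\sum_{u\notin U_t}g_{t,u}(x_u^*-x_{t,u})\le\frac4\ell\sum_t\|g_t\|_1.$$

*Proof.* Let $m_{t,u}$ be the $\ell^3$-th largest of $|g_{1,u}|,\dots,|g_{t,u}|$, or $0$ if $t<\ell^3$. It is nondecreasing in $t$. Call its last value $m_u$. Obtain $\hat g_t$ from $g_t$ by zeroing the entries with $|g_{t,u}|>2m_{t,u}$.

Put $\|x\|_t^2=\ell^2\sum_um_{t,u}x_u^2$. Start at $x_1=\mathbf 0$, and let $x_{t+1}$ maximize the concave quadratic $\langle\hat g_t,x\rangle-\frac12\|x-x_t\|_t^2$ over $\mathcal K$. The optimality condition gives
$$2\langle\hat g_t,x^*-x_{t+1}\rangle\le\|x^*-x_t\|_t^2-\|x^*-x_{t+1}\|_t^2-\|x_{t+1}-x_t\|_t^2.$$
Also $2\langle\hat g_t,x_{t+1}-x_t\rangle\le\|x_{t+1}-x_t\|_t^2+4\sum_um_{t,u}/\ell^2$. Adding and telescoping yields
$$\sum_t\langle\hat g_t,x^*-x_t\rangle\le\tfrac52\ell^2\sum_um_u.$$

Let $U_t$ consist of the zeroed coordinates with $|g_{t,u}|>m_u/\ell^2$. The other zeroed entries contribute at most $\ell^2\sum_um_u$ in total. Since $\ell^3m_u\le\sum_t|g_{t,u}|$, the claimed inequality follows.

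Finally, fix $u$. Fewer than $\ell^3$ of the values $|g_{t,u}|$ exceed $m_u$. In any interval $(c,2c]$, fewer than $\ell^3$ values are zeroed, because $m_{t,u}>c$ from the $\ell^3$-th such value on. The range $(m_u/\ell^2,m_u]$ is covered by $\lceil2\log_2\ell\rceil$ such intervals. ∎

Our last tool provides the lower bound on the marginal value of $X$ required by Lemma 5.

**Lemma 9.** *Given an $O(1)$-small set $K'$, one can compute with $O(\log n)$ advice bits an $O(1)$-small set $K^+\supseteq K'$ such that $f(Z\setminus K^+\mid K')\ge-\epsilon$.*

*Proof.* Let $K'$ be $\kappa'$-small. By (1), the function $f(\cdot\mid K')$ on $N\setminus K'$ is at least $-\kappa'$. By Edmonds' min-max theorem [Edm70], its base polytope contains a vector whose negative entries sum to its minimum. Such a vector can be found in polynomial time [Sch00]. Negating its negative part gives $c\ge0$ with
$$c(N\setminus K')\le\kappa',\qquad f(A\mid K')\ge-c(A)\quad\text{for all }A\subseteq N\setminus K'.$$

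Run Greedy $2\kappa'/\epsilon$ times on the linear function $c$, with $C=Z$ and $r=16\kappa'/\epsilon$. Each run uses the elements outside $K'$ that have not yet been returned.Let $K^+$ consist of $K'$ and all returned sets. These sets are disjoint, so one of them has $c(T)\le\epsilon/2$. Lemma 4 gives $c(Z\setminus K^+)\le c(T)+\epsilon/2\le\epsilon$. ∎

### 4.4 The Final Algorithm

Let $\mathcal M$ be the polytope of multipliers $\lambda=(\lambda_{i,p})_{0\le i\le k,\,p\in\Gamma}$ with $\|\lambda\|_1\le1$ and all $\lambda_{0,p}\ge0$. Write $\langle\lambda,\beta\rangle=\sum_{i,p}\lambda_{i,p}\beta_i(p)$. Let $\mathcal M'\subseteq\mathcal M$ be a finite rational $\eta/(4H)$-net in the $\ell_1$ norm. Choose a constant $\ell$ with
$$\frac{2\log_2\ell+2}\ell\le\epsilon,\qquad \frac4\ell\Big(\frac{2\Lambda}\gamma+1\Big)\le\frac\eta4.$$

**Algorithm 2: Stage$(K)$**

1. Read the description of $\mathcal K$.
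2. For each $\lambda\in\mathcal M'$, run the rule of Lemma 8. In round $t$:
   - Apply Lemma 6 to $x_t$ and the distribution proportional to $(\lambda_{0,p})_p$, obtaining $v_t$ and $W_t$. If all $\lambda_{0,p}$ vanish, take $v_t=\mathbf 0$ and $W_t=\emptyset$.
   - Use Lemma 7 to compute $g_t$ within $\eta/4$, in the $\ell_1$ norm, of the vector with entries
   $$(1-3\gamma)(1-\gamma)\sum_{(w,\tau)\in\Gamma}\lambda_{i(u),(w,\tau)}\,\mathbb E\,\partial_uF(Y(w,w,\tau)).$$
3. Let $K'$ be the union of $K$ and the sets $W_t$ from all runs. Compute $K^+$ by Lemma 9.
4. Read the index of one pair $(x_t,v_t)$ and numbers $c_0,\dots,c_k$. Put $y_u=c_{i(u)}$ on $K$ and $y_u=c_0v_{t,u}$ elsewhere.
5. Round $y/(1+10\epsilon)$ to a set $S$ by Lemma 3. Return $S$ and $K^+$.

**Lemma 10.** *With suitable advice of $O(\log n)$ bits, Algorithm 2 runs in polynomial time. It returns an $O(1)$-small set $K^+\supseteq K$ and a set $S\preceq Z$ with*
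$$f(S)\ge\chi f(Z')-O(\epsilon),\qquad\text{where }Z'=Z\setminus(K^+\setminus K).$$

*Proof.* The algorithm makes a constant number of calls to the preceding lemmas. This gives the bounds on time, advice and $K^+$.

Put $X=Z\setminus K^+$, so that $Z'=(Z\cap K)\cup X$. The set $X$ avoids every $W_t$. Every $Y$ is supported on $K'$, so Lemma 9 and submodularity give $F(Y+\mathbf 1_X)-F(Y)\ge-\epsilon$ for every outcome.

For $\lambda\in\mathcal M'$, let $\beta^\lambda$ be the average of the defects over the states $(x_t,v_t,U_t)$ of its run. The terms of $\langle\lambda,\beta^\lambda\rangle$ with $i=0$ total at most $\eta/4$, by Lemma 6. The other terms total at most $\eta/2$, by (4), Lemma 8 and $\|g_t\|_1\le2\Lambda/\gamma+1$. Since the defects are bounded by $H$, every $\lambda\in\mathcal M$ has some $\lambda'\in\mathcal M'$ with $\langle\lambda,\beta^{\lambda'}\rangle\le\eta$.

By the minimax theorem, some mixture of the runs satisfies $\langle\lambda,\beta\rangle\le\eta$ for all $\lambda\in\mathcal M$. This distribution over states meets the hypotheses of Lemma 5. Under it, each element lies in $U$ with probability at most $\epsilon$.

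Now $Q(\mathbf 1,\mathbf 0,0)$ is the expected profit of a random set whose marginals are within $3\gamma+\epsilon\le4\epsilon$ of $\mathbf 1_{Z'}$. By Fact 1(c),
$$Q(\mathbf 1,\mathbf 0,0)\ge(1-8\epsilon)f(Z').$$
Lemma 5 therefore gives a state $(x,v,U)$, parameters $w\le q$ and $\tau\le1$, and an outcome $Y$ of $Y(w,w,\tau)$ with
$$F(Y)\ge\chi f(Z')-O(\epsilon).$$

The advice names this state. It also gives the $k+1$ numbers that determine $Y$, rounded down to a fine constant grid containing $\gamma$. By Fact 1(b), the resulting $y\le Y$ satisfies $F(y)\ge F(Y)-\epsilon$.

It remains to check that $S\preceq Z$. We have $y_u\le x_u+3\gamma$ on $K$, and $y_u\le(1+2\gamma)v_u$ elsewhere. By (3),
$$y[j]\le(Z\cap K)[j]+6\gamma K[j]+(1+2\gamma)C[j]\le(1+8\epsilon)Z[j].$$
Since $(1+\epsilon)(1+8\epsilon)\le1+10\epsilon$, Lemma 3 gives $S[j]\le Z[j]$ for all $j$. Scaling and rounding lose $O(\epsilon)$ in the lower bound on the profit. ∎

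*Proof of Theorem 2.* The monotone case was proved in Section 3. For general $f$, start with $K_0=\emptyset$ and run $1/\epsilon$ stages, setting $K_{j+1}=K_j^+$. Return the best set found. All stage parameters are constants, so the total advice is $O(\log n)$ bits.

The sets $K_{j+1}\setminus K_j$ are disjoint. By Fact 1(c), the average of $f(Z\setminus(K_{j+1}\setminus K_j))$ over the stages is at least $(1-2\epsilon)f(Z)$. By Lemma 10, some stage returns $S\preceq Z$ with $f(S)\ge(\chi-O(\epsilon))f(Z)$. Trying all advice strings and rescaling $\epsilon$ completes the proof. ∎

## 5 Conclusion

We gave a deterministic algorithm for non-monotone SMKP whose ratio is optimal up to $\epsilon$. Its list of candidates depends only on the profit function and the order of the elements, so the same list serves every shifted constraint.

Two questions remain. The exponent of our running time grows like a tower in $1/\epsilon$, and it would be useful to reduce it. We also do not know whether the non-monotone guarantee of Theorem 2 survives when $Z$ and $S$ must both be independent in an additional matroid.

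## Appendix: Sampling and Rounding

To *detach* $u$ from a random set $R$ is to replace its indicator by an independent coin with the same bias. This changes the expected profit by exactly
$$-\operatorname{Cov}\big(\mathbf 1[u\in R],\,f(u\mid R-u)\big).\tag{8}$$

We also use the Gaussian comparison theorem [MS00]. If two Gaussian vectors have the same one-dimensional marginals and the second has entrywise larger covariances, then every bounded measurable submodular function on $\mathbb R^n$ has no larger expectation under the second.

*Proof of Lemma 2.* Coordinates equal to $0$ or $1$ are sampled exactly. After fixing them and rescaling by (1), we may assume $y\in[\gamma',1-\gamma']^N$ and $0\le f\le1$. Fact 1(b) gives
$$|F(y')-F(y)|\le4\|y'-y\|_\infty/\gamma'\qquad\text{for all }y'\in[0,1]^N,\tag{9}$$
where the bound is trivial if the distance exceeds $\gamma'/2$.

**Construction.** Let $1/\sigma$ be a large constant integer, and put $\delta=\sigma^2$ and $b=4^{1/\delta}$. Let $m=O(\log n)$ be a perfect square with $m\ge\log_2(20n/\eta)$. Greedily choose $n$ words in $\{1,\dots,b\}^m$ that pairwise agree in at most $\delta m$ positions. This is possible because each word excludes at most a fraction $2^mb^{-\delta m}=2^{-m}$ of all words. We obtain $m$-element sets $I_u\subseteq\{1,\dots,d\}$, where $d=bm$, with pairwise intersections of size at most $\delta m$.

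Let $g_1,\dots,g_d$ be independent standard Gaussians. Round each $g_j$ independently and without bias to an adjacent multiple $\xi_j$ of $\delta$. Put
$$G_u=m^{-1/2}\sum_{j\in I_u}g_j,\qquad G'_u=m^{-1/2}\sum_{j\in I_u}\xi_j.$$
Let $\nu$ be independent and uniform on $\{\sigma^2,2\sigma^2,\dots,\sigma\}$. Let $\varphi\ge0$ be a nondecreasing rational step function within $\sigma^2$ of the standard Gaussian distribution function. Define
$$\Theta_u=\min\{1,\varphi(G'_u)+\nu\},\qquad R^0=\{u:\varphi(G_u)+\nu\le y_u\}.$$

**Lower bound.** The function $p_u(t)=\Pr_\nu[\varphi(t)+\nu\le y_u]$ satisfies $|p_u(t)-p_u(t')|\le|t-t'|/\sigma+3\sigma$. Given $g$, the difference $G'_u-G_u$ has mean zero and variance at most $\delta^2$. So the conditional marginals of $R_y$ and $R^0$ differ by at most $4\sigma$. In particular, the marginals of $R_y$ are within $O(\sigma)$ of $y$.

Given $g$, the values of $R^0$ form a chain. Fact 1(c) therefore gives $\mathbb Ef(R_y)\ge\mathbb Ef(R^0)-8\sigma$.

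For fixed $\nu$, the value $f(R^0)$ is a submodular function of $G$, and the off-diagonal covariances of $G$ are at most $\delta$. Its expectation can only fall when $G_u$ is replaced by $\sigma h_0+\sqrt{1-\sigma^2}\,h_u$, where $h_0,\dots,h_n$ are independent standard Gaussians. Given $h_0$ and $\nu$, the elements are now independent, with marginals within $O(\sigma(1+|h_0|))$ of $y$. By (9),
$$\mathbb Ef(R_y)\ge F(y)-O(\sigma/\gamma').$$

**Upper bound.** The set $R_y$ is a nonincreasing function of the independent variables $\xi_1,\dots,\xi_d,\nu$. By Harris' inequality, the covariances in (b) are nonpositive. By (8), detaching the elements one at a time never lowers the expected profit. Hence (9) gives $\mathbb Ef(R_y)\le F(y)+O(\sigma/\gamma')$.

**Size.** Since $\mathbb Ee^{|\xi_j|}\le e^3$, we have $\Pr[\|\xi\|_1>5d]\le e^{-2d}$. Only $2^{O(d/\delta)}=n^{O(1)}$ grid points satisfy $\|\xi\|_1\le5d$. Keep these points and approximate their probabilities by rationals, changing the distribution by at most $\eta/(5n)$ in total variation. This gives (b), and it gives (a) for small enough $\sigma$. ∎

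*Proof of Lemma 3.* Apply Lemma 2 with $\eta\le\epsilon\min\{\gamma',1/(1+\kappa')\}$. The marginals $\tilde y$ of $R_y$ then satisfy $\tilde y\le(1+\epsilon)y$.

Detach the elements in the order $n,n-1,\dots,1$. Whenever two detached coins have fractional biases, move probability from one to the other until one bias is integral. The expected profit is convex along this direction, so one of the two endpoints loses nothing. At the end, round the last fractional coin to its better value.

At most two coins are fractional at any time, so all expectations can be computed exactly in polynomial time. By (1), (8) and Lemma 2(b), each detachment loses at most $\eta\kappa'/n$. Hence $f(S)\ge F(y)-\eta-\eta\kappa'\ge F(y)-\epsilon$.

After element $j$ is processed, the biases of $j,\dots,n$ sum to $\tilde y[j]$, and at most one of them is fractional. Integral biases never change again. Thus $S[j]\le\lceil\tilde y[j]\rceil$. ∎
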